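# A Linear-Vertex Kernel for Polytree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Polytree Learning, we are given scores for the parent sets of $n$ variables and seek a highest-scoring Bayesian network whose skeleton is a forest. Suppose that only $d$ variables can profit from having parents and that no useful parent set has more than $p$ elements. Grüttemeier, Komusiewicz, and Morawietz reduced such instances to $(dp)^{p+1}+d$ variables, in polynomial time when $p$ is constant. We reduce them to $O(dp)$ variables. The reduction is deterministic and exact, handles arbitrary scores, and takes polynomial time even when $p$ is unbounded. More generally, the search for a best polytree with at most $k$ arcs reduces to an instance with $O(k)$ variables. The linear bound is optimal unless Set Cover with sets of logarithmic size can be solved in subexponential time. The method also reduces the problem of packing $k$ sets of size at most $r$ to Exact Cover on $O(rk)$ elements.

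## 1 Introduction

A Bayesian network describes a probability distribution by a directed acyclic graph (DAG) on the variables. In score-based learning, each variable assigns a score to each candidate parent set, and the goal is a DAG of maximum total score. This task is NP-hard [Chickering, 1996], and the learned network may be too dense for efficient inference.

Polytrees, the DAGs without undirected cycles, avoid the second difficulty [Pearl, 1988]. They are more expressive than the trees of Chow and Liu [1968] because a variable may have several parents. Learning them is NP-hard, however, already with two parents per variable [Dasgupta, 1999]. The known exact algorithms are exponential in the number of variables. We therefore ask how far this number can be decreased in polynomial time.

**Related Work.** Grüttemeier, Komusiewicz, and Morawietz [2021] solved Polytree Learning in $3^n\cdot|I|^{O(1)}$ time, where $n$ is the number of variables and $|I|$ is the input size. Harviainen et al. [2026] lowered the base to $2+\varepsilon$ for bounded in-degree. Gaspers et al. [2015] studied polytrees that are close to branchings. Ganian and Korchemna [2021] gave a kernel whose number of variables is linear in the feedback edge number of the superstructure.

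Our starting point is the data reduction of Grüttemeier et al. [2021]. Let $d$ count the *dependent* variables, those that have a parent set of positive score, and let $p$ be the largest size of such a set. Using representative sets, they computed an equivalent instance with at most $(dp)^{p+1}+d$ variables in $(dp)^{O(p)}\cdot|I|^{O(1)}$ time. Their introduction also states that a polynomial-time reduction to $(d+p)^{O(1)}$ variables is impossible under standard assumptions. The lower bound that they prove concerns the encoding length and leaves the number of variables open.

The same distinction between encoding length and number of elements is well known for set systems. For packing $k$ sets of constant size $r\ge3$, kernels of size $O(k^{r-\varepsilon})$ are unlikely [Dell and Marx, 2012], and the standard bound on the number of elements is $O(k^{r-1})$ [Abu-Khzam, 2010]. For Hitting Set, the existence of a kernel with linearly many elements is a long-standing question; see Fomin et al. [2023]. Sheng and Xiao [2026] recently obtained $O(k\log^3k)$ elements for Hitting Set with constant set size by a randomized algorithm, and $O(k^{7/4}\log^{3/2}k)$ elements deterministically. Like ours, their kernels increase the parameter.

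**Our Results.** Given an instance and an integer $k$, we compute in deterministic polynomial time an instance with $O(k)$ variables that has a solution exactly if the input has a solution with at most $k$ arcs (Theorem 5.1). There is no restriction on the scores or the parent sets, and the hidden constant is absolute. This has three consequences.

- Polytree Learning has a kernel with $O(dp)$ variables (Corollary 6.1). In particular, the impossibility statement above does not hold for the number of variables. For constant $p$, the kernel has $O(d)$ variables, polynomial size, and parent sets of constant size.
- The bound is tight in the following sense. A reduction to $o(dp)$ variables would solve Set Cover with sets of logarithmic size in subexponential time (Theorem 6.2).
- By the same construction, packing $k$ sets of size at most $r$ reduces in polynomial time to Exact Cover on $O(rk)$ elements. For constant $r$, it reduces to Set Packing on $O(k)$ elements with sets that are larger by a constant factor (Theorem 6.3).

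As in color-coding [Alon et al., 1995], we merge variables by a hash function that is injective on the unknown solution. A single random function needs a range of order $k^2$ for this. We instead let the new instance choose the function. Perfect hash functions with range $O(k)$ can be described by tables of $O(k)$ bits [Fredman et al., 1984; Schmidt and Siegel, 1990]. Two obstacles remain.

First, the new instance must make about $k$ consistent accesses to such a table, and writing down their addresses already takes about $k\log k$ bits. Our main gadget performs all accesses with $O(k)$ variables. It forces them to be sorted by testing for equality in the rearrangement inequality. Second, listing all outcomes of $p$ accesses would create $k^{\Theta(p)}$ parent sets. We arrange the table so that the outcomes are predictable up to a constant number of bits on average, which keeps the running time polynomial.

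## 2 Preliminaries

**Notation.** We write $[a]:=\{0,\dots,a-1\}$ and take logarithms to base two. For an arc set $A$, the set of parents of a vertex $v$ is $P^A_v$. We abbreviate $P\times\{v\}$ by $P\times v$. A directed graph is a *polytree* if its underlying undirected multigraph is a forest.

The *incidence graph* of an indexed family of sets $(X_i)$ is the bipartite graph that joins each index $i$ to the elements of $X_i$. The family is *acyclic* if this graph is a forest.

**Problem Definition.** Each vertex $v$ of a set $N$ has a local score function $f_v:2^{N\setminus\{v\}}\to\mathbb N_0$ with $f_v(\emptyset)=0$. The score of an arc set $A$ is $\sum_{v\in N}f_v(P^A_v)$.

> **Polytree Learning**
> **Input:** A vertex set $N$, local scores $\mathcal F=(f_v)_{v\in N}$, and a threshold $t\in\mathbb N_0$.
> **Question:** Does some polytree $(N,A)$ have score at least $t$?

Such a set $A$ is a *solution*. We identify $N$ with $[n]$.

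**Solution Structure and Input Representation.** The input $I$ lists the vertices and all positive local scores, written in binary. A *choice* is a pair $(v,P)$ with $f_v(P)>0$. Its *head* is $v$ and its *members* are the vertices of $P\cup\{v\}$. Thus, $d$ is the number of distinct heads, and $p$ is the largest value of $|P|$ in a choice. Emptying a parent set of score zero does no harm, so we only consider solutions that are composed of choices.

The second part of the next lemma says that merging vertices cannot create false solutions.

**Lemma 2.1.** *Let $(v_1,P_1),\dots,(v_r,P_r)$ be pairs with $v_i\notin P_i$. Put $X_i:=P_i\cup\{v_i\}$ and $A:=\bigcup_iP_i\times v_i$.*

a) *If the $v_i$ are distinct, then $A$ forms a polytree if and only if $(X_i)$ is acyclic.*

b) *Let $\sigma$ be a map that is injective on each $X_i$. If the values $\sigma(v_i)$ are distinct and $(\sigma(X_i))$ is acyclic, then the $v_i$ are distinct and $A$ forms a polytree.*

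*Proof.* For a), the edges $\{i,v_i\}$ form a matching in the incidence graph. Contracting it gives the underlying multigraph of $A$ and does not affect whether there is a cycle. For b), the map $\sigma$ sends distinct edges of the incidence graph of $(X_i)$ to distinct edges of that of $(\sigma(X_i))$. A cycle would be sent to a closed trail in a forest. Hence $(X_i)$ is acyclic, and a) applies. ∎

**Parameterized Complexity.** A *kernel* is a polynomial-time transformation into an equivalent instance whose size is bounded by a computable function of the parameter. It is a *polynomial kernel* if this function is a polynomial. An instance with $O(k)$ vertices may have $2^{\Theta(k)}$ choices, so a linear number of vertices does not imply polynomial size.

**An Auxiliary Problem.** We describe our construction as an instance of a covering problem. A *cover system* consists of a set $T$ of *tokens*, a set $V$ of *links*, and a list of *options*. An option $o$ has a nonempty token set $T_o\subseteq T$, a link set $V_o\subseteq V$, and a weight $w_o\in\mathbb N_0$. Unless stated otherwise, $V_o=\emptyset$ and $w_o=0$. A *cover* is a set of options whose token sets partition $T$. It is *acyclic* if the family of its link sets is acyclic.

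**Lemma 2.2.** *Given a cover system and $t\in\mathbb N_0$, one can compute in polynomial time an instance of Polytree Learning that is a yes-instance if and only if there is an acyclic cover of weight at least $t$. It has $3|T|+|V|$ vertices, and its parent sets have size at most $\max_o(2|T_o|+|V_o|)$.*

*Proof.* The vertices are the links and three vertices $\tau^0,\tau^1,\tau^2$ for each token $\tau$. Order the tokens and put $B:=1+|T|\max_ow_o$. For an option $o$ with first token $\tau$, give the vertex $\tau^0$ the parent set
$$V_o\cup\{\rho^1,\rho^2\mid\rho\in T_o\}$$
with score $w_o+B|T_o|$. If several options yield the same parent set, keep one of largest weight. The threshold is $t+B|T|$.

An acyclic cover yields choices with distinct heads. The skeleton of the resulting graph is the incidence graph of the link sets with some leaves attached. It is therefore a polytree, and its score is the weight of the cover plus $B|T|$.

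Conversely, consider the options that correspond to a solution. Two of them cannot share a token $\rho$, since their heads would form a cycle with $\rho^1$ and $\rho^2$. Hence their total weight is less than $B$. To reach the threshold, they must cover all tokens and have weight at least $t$. The incidence graph of their link sets is a subgraph of the skeleton, so the cover is acyclic. ∎

## 3 Table Access with Linearly Many Tokens

In this section we construct a gadget through which many options can consult one table. The table is not fixed in advance but is part of the cover.

A *board of order $L$* has the *public tokens*
$$(\{0\}\times[L])\cup(\{1,2,3,4\}\times[3L]).$$
We call the first coordinate of such a token its *row*. For $i,u,w\in[L]$, the *post* of the point $(u,w)$ at *port* $i$ is the token set
$$\{(0,i),\ (1,i+u),\ (2,2i+u),\ (3,i+w),\ (4,2i+w)\}.$$
A family of posts is *sorted* if its ports are distinct and, in order of increasing port, both coordinates of the points are nondecreasing.

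The numbers $i+u$ are the usual unary encoding of a monotone sequence [Elias, 1974]. The use of a sum of squares to force many equalities at once goes back to Behrend [1946].

**Lemma 3.1.** *In $L^{O(1)}$ time, one can equip a board with $O(L)$ private tokens and with internal options of $O(1)$ tokens each, such that the following are equivalent for every family of posts.*

1. *The posts are pairwise disjoint, and the remaining tokens of the board can be partitioned by internal options.*
2. *The family is sorted.*

*Proof.* We first find an identity that characterizes sortedness. We then test it by a small circuit and simulate the circuit by options.

*The identity.* Suppose that each port $i\in[L]$ carries exactly one post, with point $(u_i,w_i)$, and that these posts are disjoint. Let $J_e\subseteq[3L]$ be the set of the $L$ positions that they occupy in row $e$. Let $j_0<\dots<j_{L-1}$ be the elements of $J_1$. We claim that $u_0\le\dots\le u_{L-1}$ if and only if
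$$\sum_{y\in J_2}y^2=\sum_{i\in[L]}(i+j_i)^2.\tag{1}$$
The numbers $a_i:=i+u_i$ are a permutation of $J_1$, and the left side of (1) equals $\sum_i(i+a_i)^2$. Thus (1) is equivalent to $\sum_iia_i=\sum_iij_i$. If $i<i'$ and $a_i>a_{i'}$, then exchanging $a_i$ and $a_{i'}$ increases $\sum_iia_i$ by $(i'-i)(a_i-a_{i'})>0$. The increasing order is therefore the unique maximizer of this sum. So (1) holds exactly if $(a_i)$ is strictly increasing, that is, if $(u_i)$ is nondecreasing. The same identity for $J_3$ and $J_4$ tests the sequence $(w_i)$.

*The circuit.* Consider a bit string whose ones are at positions $j_0<\dots<j_{c-1}$, counted from zero. Associate with it the four numbers
$$c,\qquad S_1=\sum_ij_i,\qquad S_2=\sum_ij_i^2,\qquad R=\sum_iij_i.$$
If the string has length $s$ and we append a string with numbers $c',S_1',S_2',R'$, then the numbers of the concatenation are
$$c+c',\qquad S_1+S_1'+sc',\qquad S_2+S_2'+2sS_1'+s^2c',$$
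$$R+R'+cS_1'+scc'+s\binom{c'}2.$$
For two strings of length $2^\ell$, all numbers have $O(\ell+1)$ bits, so this step takes $O((\ell+1)^2)$ Boolean gates. We pad each row to a power of two and combine its parts along a balanced binary tree. The number of gates is
$$\sum_{\ell\ge0}O\big(L\,2^{-\ell}(\ell+1)^2\big)=O(L).$$
Equation (1) reads $S_2(J_2)=\sum_{i\in[L]}i^2+2R(J_1)+S_2(J_1)$. Hence a circuit of size $O(L)$ tests both identities, given the characteristic vectors of $J_1,\dots,J_4$. After inserting $O(L)$ copy gates, each gate has at most two incoming and two outgoing wires.

*The options.* The private tokens are one token for each gate and two tokens $z^0,z^1$ for each wire $z$. A gate other than an input has one option for each assignment of values to its incoming wires. This option contains

- the token of the gate,
- the token $z^{1-b}$ for each incoming wire $z$ with value $b$, and
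- the token $z^b$ for each outgoing wire $z$, where $b$ is the resulting value of the gate.

For the output gate, we keep only the options with value 1. The input gate of a public token $y$ has two options of the same form, with values 0 and 1. The option with value 0 additionally contains $y$. Finally, every post is itself an internal option.

*Correctness.* Assume Statement 1. Tokens in row 0 occur only in posts. So, counting also the internal posts, each port carries exactly one post. Each gate uses exactly one option, and both ends of a wire agree on its value. An input has value 1 exactly if its public token lies in a post. Thus the circuit accepts $J_1,\dots,J_4$, and the posts are sorted.

Assume Statement 2. At each free port, post the point of the nearest smaller used port, or $(0,0)$ if there is none. The extended family is sorted. In each row, its positions increase strictly with the port, so the posts are disjoint. The circuit accepts, and the options that describe its computation partition the remaining tokens. ∎

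We use boards as follows. To *pin* the value $w$ at the *address* $a$ means to post the two points $(a,w)$ and $(a+1,w)$.

**Lemma 3.2.**

a) *In a sorted family of posts, all pins at the same address have the same value.*

b) *If $g$ is nondecreasing, then the points of any pins with values $g(a)$ at addresses $a$ form a chain in the coordinatewise order.*

*Proof.* For a), the points $(a+1,w)$ and $(a,w')$ are incomparable if $w<w'$. For b), we have $(a,g(a))\le(a+1,g(a))\le(a',g(a'))$ whenever $a<a'$. ∎

## 4 Perfect Hashing with Predictable Tables

We next describe the table that the boards will hold. We follow the two-level scheme of Fredman et al. [1984]: a first function sends each vertex to a *cell*, and each cell owns an interval of *slots*. We need two additional properties. The interval of a cell must determine its second-level function, and it must typically lie close to a position that is known in advance. The argument for the latter follows the analysis of linear probing by Pagh et al. [2009].

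We use the following fact [Carter and Wegman, 1979]. Let $Q$ be a prime and let $\varphi(y)=(\alpha y+\beta)\bmod Q$, where $\alpha\neq0$ and $\beta$ are uniformly random in $[Q]$. For distinct $y,y'\in[Q]$, the pair $(\varphi(y),\varphi(y'))$ is uniform among all pairs of distinct values. Consequently, $\varphi(y)\equiv\varphi(y')\pmod q$ has probability at most $1/q$ for every integer $q\ge1$.

Let $k\ge2$ and fix a prime $M$ with $2k\le M\le4k$. A *seed* is a tuple $\eta=(h,\varphi_0,\varphi_1,\varphi_2)$ of functions $h:N\to[M]$ and $\varphi_i:N\to\mathbb N_0$. For integers $s<e$ and $q:=e-s$, define
$$\operatorname{slot}_\eta(x,s,e):=s+\big(\varphi_{q\bmod3}(x)\bmod q\big).$$

**Lemma 4.1.** *There are absolute constants $\gamma,\gamma'\in\mathbb N$ with the following property. If $n\le2^{k^2}$, then one can compute in $(n+k)^{O(1)}$ time a family $\mathcal H$ of $k^{O(1)}$ seeds such that, for every $S\subseteq N$ with $|S|\le2k$, there are $\eta\in\mathcal H$ and integers*
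$$s_0<e_0\le s_1<e_1\le\dots\le s_{M-1}<e_{M-1}\le2\gamma M$$
*with $s_j\ge\gamma j$ for all $j$, for which*

a) *the map $x\mapsto\operatorname{slot}_\eta(x,s_{h(x)},e_{h(x)})$ is injective on $S$, and*

b) *$\sum_{x\in S}\log\big(e_{h(x)}-\gamma h(x)\big)\le\gamma'k$.*

*Proof.* Fix a prime $Q$ with $4k^4<Q\le8k^4$. Given $S$, we select a constant number of parameters from $[Q]$ and $[M]$ that define a suitable seed. The family $\mathcal H$ consists of the seeds for all values of these parameters, so it does not depend on $S$.

*Short names.* Read the at most $k^2$ bits of a vertex $x$ as the coefficients of a polynomial $\pi_x$ over $\mathbb F_Q$. There are fewer than $2k^2$ pairs in $S$, and the polynomials of each pair agree at fewer than $k^2$ points. We can thus fix $z\in\mathbb F_Q$ such that $y(x):=\pi_x(z)$ is injective on $S$.

*Interval lengths.* Choose a uniformly random polynomial $\psi$ of degree at most five over $\mathbb F_Q$, and put $h_0(x):=\psi(y(x))\bmod M$. Let $b_j$ be the number of vertices of $S$ in cell $j$, that is, with $h_0(x)=j$. On $S$, the values of $h_0$ are 6-wise independent, and each equals $j$ with probability at most $2/M$. Since $|S|\le M$, expanding the sixth power gives $\mathbb E[b_j^6]=O(1)$.

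For $i\in[3]$, let $\varphi_i(x):=(\alpha_iy(x)+\beta_i)\bmod Q$ with independent random $\alpha_i\ne0$ and $\beta_i$. Let $q_j$ be the least $q\ge1$ for which $x\mapsto\varphi_{q\bmod3}(x)\bmod q$ is injective on the vertices of $S$ in cell $j$. Then $b_j\le q_j\le Q$.

Given $h_0$, a fixed $q$ fails with probability at most $b_j^2/q$. Three consecutive values of $q$ use different functions and hence fail independently. For every integer $u\ge1$, we obtain
$$\Pr[q_j>u+2]\le\mathbb E[b_j^6]/u^3.$$
It follows that $\mathbb E[q_j^2]\le\mu$ for an absolute constant $\mu\in\mathbb N$. Fix the random parameters such that
$$\sum_jq_j\le\sum_jq_j^2\le\mu M.\tag{2}$$

*Interval positions.* Let $h(x):=(\alpha h_0(x)+\beta)\bmod M$ with random $\alpha\ne0$ and $\beta$ in $[M]$. This permutes the cells, and we renumber $b_j$ and $q_j$ accordingly. Any two positions receive a uniformly random pair of distinct cells, so the $q_j$ have nonpositive pairwise covariances. By (2), a sum of the $q_j$ over at most $\ell$ fixed positions has mean at most $\mu\ell$ and variance at most $\mu\ell$.

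Put $\gamma:=2\mu+2$ and define
$$s_0:=0,\qquad e_j:=s_j+q_j,\qquad s_{j+1}:=\max(e_j,\gamma(j+1)).$$
The intervals are disjoint and have lengths $q_j$, which proves a). By induction,
$$e_j=\max_{i\le j}\,(\gamma i+q_i+\dots+q_j)\le2\gamma M.$$

For b), fix $j$ and let $E_j:=e_j-\gamma j\ge1$. Let $W_\ell:=q_{j-\ell+1}+\dots+q_j$, omitting terms with negative index. If $E_j>u+\gamma$ for some $u\ge1$, then $W_\ell>u+\gamma\ell$ for some $\ell\ge1$. Rounding $\ell$ up to a power of two shows that $W_{2^r}>u+(\mu+1)2^r$ for some $r\ge0$. By Chebyshev's inequality,
$$\Pr[E_j>u+\gamma]\le\sum_{r\ge0}\frac{\mu2^r}{(u+2^r)^2}\le\frac{4\mu}{u}.$$
Here the terms with $2^r\le u$ and those with $2^r>u$ each contribute at most $2\mu/u$. Hence $\mathbb E[\log^2E_j]=O(1)$, and we can fix $\alpha,\beta$ such that $\sum_j\log^2E_j=O(M)$. The Cauchy–Schwarz inequality and (2) now give
$$\sum_jb_j\log E_j\le\Big(\sum_jq_j^2\Big)^{1/2}\Big(\sum_j\log^2E_j\Big)^{1/2}=O(k).\qquad∎$$

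## 5 Parameterization by the Number of Arcs

We now combine the two tools to prove our main result.

**Theorem 5.1.** *Given an instance $I=(N,\mathcal F,t)$ of Polytree Learning and an integer $k$ with $1\le k\le n$, one can deterministically compute an instance $I'$ with $O(k)$ vertices such that $I$ has a solution with at most $k$ arcs if and only if $I'$ is a yes-instance. This can be done*

a) *in $|I|^{O(1)}$ time, or*

b) *in $k^{O(p)}\cdot|I|^{O(1)}$ time such that all parent sets of positive score in $I'$ have size $O(p)$.*

*Proof.* If $k=1$ or $n>2^{k^2}$, we decide the question directly and output a constant-size instance. The first case is trivial. In the second case, take a prime $Q$ with $n\le Q\le2n$ and try all maps
$$\sigma(x)=((\alpha x+\beta)\bmod Q)\bmod4k^2,\qquad\alpha\ne0.$$
For each map, try all $k^{O(k)}\le n^{O(1)}$ polytrees on $[4k^2]$ with at most $k$ arcs. For each vertex $v'$ with a nonempty parent set $P'$, select a best choice $(v,P)$ such that $\sigma(v)=v'$, $\sigma(P)=P'$, and $\sigma$ is injective on its members. If all these choices exist, they form a polytree by Lemma 2.1. Some $\sigma$ is injective on the at most $2k$ nonisolated vertices of a best polytree with at most $k$ arcs, so we find the optimal score.

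From now on, Lemma 4.1 applies. By Lemma 2.2, it suffices to construct a cover system with $O(k)$ tokens and links that has an acyclic cover of weight at least $t$ exactly if $I$ has a solution with at most $k$ arcs. We first prove a).

*Boards and lookups.* Let $L:=16\gamma M$. Identify $\mathcal H$ with a subset of $[L]^c$ for an absolute constant $c$. Create $c+2$ boards of order $L$ with their internal options: the *near board*, the *far board*, and $c$ *seed boards*. To *announce* a seed means to pin each of its $c$ digits at address 0 of the corresponding seed board, using any ports.

A *lookup* of cell $j$ on the near or far board is specified by integers $0\le s<e<L$ and four ports. It pins $s$ at address $2j$ and $e$ at address $2j+1$. We call $(s,e)$ its *answer*.

The *cost* of a near lookup is the least integer $\ell\ge1$ such that $|s-\gamma j|$, $|e-\gamma j|$, and the numbers $|i-8\gamma j|$ for its four ports $i$ are all less than $2^\ell$. Every cost is at most $\lceil\log L\rceil$, and a cell has at most $(2^{\ell+1})^6\le2^{12\ell}$ near lookups of cost $\ell$. Far lookups have cost zero. They will serve repeated occurrences of a vertex, which would otherwise crowd the ports of the near board.

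Each cell $j\in[M]$ has a *cell token*. A *cell option* for $j$ consists of this token, a near lookup of $j$, and a far lookup of $j$ with the same answer.

*Links and further tokens.* The links are $L$ *slots*, indexed by $[L]$, and $k$ *anchors*, indexed by $[k]$. There is one *head token* for each slot, and there are $k$ *arc tokens*, indexed by $[k]$. Every head token and every arc token also forms an option by itself.

*Jobs and helpers.* A large choice will be processed in several pieces. Order the members of each choice $(v,P)$ as $x_0=v,x_1,\dots,x_{|P|}$. A *job* is a tuple $(v,P,a,m)$, where $(v,P)$ is a choice, $0\le a\le k-|P|$, and $0\le m\le|P|$. It stands for the task of attaching the slots of $x_m,\dots,x_{|P|}$ to anchor $a$.

Choose an integer $\Lambda=O(\log|I|)$ such that $2^\Lambda$ is at least $L$ and at least the number of jobs. Give the jobs distinct codes in $\{0,1\}^\Lambda$. Put $\kappa:=8+\gamma'$ and create $\lfloor\kappa k/\Lambda\rfloor$ *helpers*. A helper $y$ has the token $y$, the tokens $(y,i,b)$ for $i\in[\Lambda]$ and $b\in\{0,1\}$, and an *idle option* that contains all these tokens. For a job with code $z$, define
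$$\operatorname{call}(y,z):=\{(y,i,z_i)\mid i\in[\Lambda]\},$$
$$\operatorname{run}(y,z):=\{y\}\cup\{(y,i,1-z_i)\mid i\in[\Lambda]\}.$$
The sets $\operatorname{call}(y,z)$ and $\operatorname{run}(y,z')$ are disjoint only if $z=z'$. In that case they partition the tokens of $y$.

*Job options.* An option for the job $(v,P,a,m)$ selects an index $m'$ with $m\le m'\le|P|$ and announces a seed $\eta=(h,\varphi_0,\varphi_1,\varphi_2)$. For each $x\in\{x_m,\dots,x_{m'}\}$, it makes one lookup of cell $h(x)$. If the answer is $(s,e)$, it assigns to $x$ the slot $\operatorname{slot}_\eta(x,s,e)$. We require that

- the assigned slots are distinct,
- at most one of the lookups is far, and
- the total cost of the lookups is at most $2\Lambda$.

The links of the option are anchor $a$ and the assigned slots. Its tokens are those of its posts and the following ones.

- If $m=0$, it contains the arc tokens $a,\dots,a+|P|-1$ and the head token of the slot of $v$. We call it a *starting option* and give it weight $f_v(P)$.
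- If $m>0$, it contains $\operatorname{run}(y,z)$ for some helper $y$, where $z$ is the code of its job.
- If $m'<|P|$, it contains $\operatorname{call}(y',z')$ for some helper $y'$, where $z'$ is the code of $(v,P,a,m'+1)$.

We include every cell option and every job option whose description lists no token twice. This completes the construction.

*Correctness.* $(\Rightarrow)$ Consider a solution of $I$ with at most $k$ arcs. Its choices have at most $2k$ members, even when counted with multiplicity. Apply Lemma 4.1 to the set $S$ of these members. This gives a seed $\eta$, pairs $(s_j,e_j)$, and an injective map $\sigma$ from $S$ to the slots. All our job options will announce $\eta$, and all lookups of cell $j$, including those of its cell option, will have answer $(s_j,e_j)$.

By Lemma 2.1, the incidence graph of the member sets is a forest. Root each of its trees at a choice. A choice uses near lookups for its children in this forest, and a far lookup for its parent if it has one. Thus each choice makes at most one far lookup, and each $x\in S$ causes exactly one near lookup.

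We next assign ports. Since $\sigma$ is injective, cell $j$ contains at most $e_j-s_j$ vertices of $S$. Together with its cell option, it therefore causes at most
$$4(e_j-s_j+1)\le8(e_j-s_j)$$
posts on the near board. Give them distinct ports from $\{8s_j,\dots,8e_j-1\}\subseteq[L]$, in the order of the chain from Lemma 3.2 b). All points of cell $j$ are at most all points of cell $j+1$, so the near board is sorted. The near lookup for a vertex in cell $j$ costs at most $4+\log(e_j-\gamma j)$. By Lemma 4.1 b), the lookups made by the choices have total cost at most $8k+\gamma'k=\kappa k$.

Cut the member list of each choice from left to right, ending a piece as soon as its cost reaches $\Lambda$ or the list ends. A single lookup costs at most $\Lambda$, so every piece costs at most $2\Lambda$. Every piece that is not the first of its list follows a piece of cost at least $\Lambda$. There are thus at most $\lfloor\kappa k/\Lambda\rfloor$ such pieces, and we give each its own helper. We also give the choices disjoint intervals of arc tokens, which determines their anchors. Each piece becomes one job option that calls the helper of the next piece, if there is one.

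The far board receives at most $4M+4k\le L$ posts. There are at most $2k$ pieces, so each seed board receives at most $4k\le L$ posts. On each of these boards the points form a chain, and we assign distinct ports in the order of this chain. By Lemma 3.1, all posts are disjoint and all boards can be completed by internal options. Idle options and singleton options cover the remaining tokens.

The weight of this cover is the score of the solution. Apart from isolated vertices, its incidence graph arises from the forest above as follows. Each $x$ is renamed to $\sigma(x)$. Each choice is expanded into a star whose center is its anchor and whose leaves are its pieces, and the edges of the choice are distributed among these leaves. The result is a forest, so the cover is acyclic.

$(\Leftarrow)$ Consider an acyclic cover of weight at least $t$. If it has no job option, then $t=0$ and the empty arc set is a solution. Otherwise, by Lemmas 3.1 and 3.2 a), all its job options announce the same seed $\eta$. Each cell $j$ has exactly one cell option in the cover, with some answer $(s_j,e_j)$. By the same lemmas, every lookup of $j$ on either board has this answer. Hence all job options assign slots according to one map
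$$\sigma(x):=\operatorname{slot}_\eta(x,s_{h(x)},e_{h(x)}).$$
This map need not be injective.

Take a starting option of the cover, with job $(v,P,a,0)$. If it stops at $m'<|P|$, then it contains $\operatorname{call}(y',z')$ for some helper $y'$. The token $y'$ cannot be covered by the idle option. It is therefore covered by a job option that contains $\operatorname{run}(y',z')$, and the job of this option is $(v,P,a,m'+1)$. Repeating the argument yields a sequence of options in the cover that processes each member of $(v,P)$ exactly once. All of them have anchor $a$.

Different starting options have different anchors, because a starting option with anchor $a$ contains arc token $a$. Their sequences are thus disjoint. Restrict the incidence forest of the cover to the options in these sequences and their links. Then contract each sequence together with its anchor into one vertex. The result is a forest and, in particular, has no parallel edges. The vertex for $(v,P)$ has one edge to $\sigma(x)$ for each member $x$. So $\sigma$ is injective on the members of each selected choice, and the images of the member sets form an acyclic family.

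The head tokens ensure that the values $\sigma(v)$ of the selected choices are distinct. By Lemma 2.1 b), these choices have distinct heads and form a polytree. The arc tokens ensure that it has at most $k$ arcs. Only starting options have positive weight, so its score equals the weight of the cover.

*Number of vertices.* The boards have $O(L)=O(k)$ tokens in total. There are $O(k)$ cell tokens, head tokens, arc tokens, and links. The helpers have at most $(2\Lambda+1)\kappa k/\Lambda\le3\kappa k$ tokens. By Lemma 2.2, the instance $I'$ has $O(k)$ vertices.

*Running time.* Only the number of job options needs an argument. There are polynomially many possibilities for the job, the index $m'$, the seed and its ports, the helpers, and the far lookup. The costs of the near lookups form a sequence of positive integers with sum at most $2\Lambda$, and there are at most $2^{2\Lambda}$ such sequences. Each is realized by at most $2^{24\Lambda}$ sequences of lookups. Since $\Lambda=O(\log|I|)$, all options can be listed in polynomial time. This proves a).

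*Small parent sets.* For b), omit the helpers and the bound on the cost, and allow only job options with $m=0$ and $m'=|P|$. The correctness proof applies with one piece per choice. Every option now makes at most $p+1$ lookups and has $O(p)$ tokens and links. There are $k^{O(p)}\cdot|I|^{O(1)}$ options, and Lemma 2.2 yields parent sets of size $O(p)$. ∎

The proof also converts a solution of $I'$ into a solution of $I$ in polynomial time.

## 6 Dependent Vertices and Set Packing

### Problem Kernelization

A polytree that is composed of choices has at most $dp$ arcs. This gives the announced kernel.

**Corollary 6.1.** *Polytree Learning parameterized by $d+p$ has a kernel with $O(dp)$ vertices. For constant $p$, it has a polynomial kernel with $O(d)$ vertices and parent sets of constant size.*

*Proof.* The case $d=0$ is trivial. Otherwise, apply Theorem 5.1 with $k:=\min(dp,n)$, using a) for the first statement and b) for the second. The resulting instance has $n'=O(dp)$ vertices. It has $2^{O(dp)}$ choices in the first case and $d^{O(1)}$ choices in the second.

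It remains to shorten the scores, which we do in the same way as Grüttemeier et al. [2021]. Given $w\in\mathbb Z^r$ and $D\in\mathbb N$, the algorithm of Frank and Tardos [1987] computes in polynomial time a vector $\bar w\in\mathbb Z^r$ with entries of $O(r^3+r^2\log D)$ bits, such that $w\cdot b$ and $\bar w\cdot b$ have the same sign for all $b\in\mathbb Z^r$ with $\|b\|_1<D$. Apply it with $D:=n'+2$ to the vector of all positive scores and the threshold. Positive scores stay positive, and the set of solutions does not change. ∎

For unbounded $p$, there is no kernel of size $(d+p)^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$ [Grüttemeier et al., 2021]. Corollary 6.1 shows that this obstruction comes from the number of parent sets alone.

### A Lower Bound

The Log-Set Cover Conjecture [Krauthgamer and Trabelsi, 2019] states that for every $\varepsilon>0$ there is a $\Delta$ such that Set Cover on $u$ elements with sets of size at most $\Delta\log u$ cannot be solved in $O(2^{(1-\varepsilon)u})$ time. The corresponding conjecture for sets of constant size was recently refuted [Chen et al., 2026; Koana et al., 2026]. The subexponential algorithms of these papers require sets of size $o(\log u)$. Our lower bound assumes only that subexponential time is impossible for logarithmic size.

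**Theorem 6.2.** *Suppose that a polynomial-time algorithm transforms every instance of Polytree Learning into an equivalent one with $o(dp)$ vertices. Then, for every constant $\Delta$, Set Cover on $u$ elements with sets of size at most $\Delta\log u$ can be solved in $2^{o(u)}$ time.*

*Proof.* Suppose that we are asked for a cover by at most $\ell\le u$ sets. We may assume that every element lies in some set. Put $s:=\lceil\Delta\log u\rceil$. For every nonempty set $Y$ of at most $2s$ elements, compute the least number $c(Y)\le|Y|$ of sets that cover $Y$, by dynamic programming over subsets.

The vertices of our instance are the elements, a vertex $z$, and $\lceil u/s\rceil$ dependent vertices. Each dependent vertex gives the score $(u+1)|Y|-c(Y)$ to the parent set $Y\cup\{z\}$. The threshold is $(u+1)u-\ell$.

Since all these parent sets contain $z$, they form a polytree exactly if the selected sets $Y$ are disjoint. The threshold is reached exactly if these sets partition the universe and $\sum c(Y)\le\ell$. A solution therefore yields a cover by at most $\ell$ sets. Conversely, such a cover yields a partition into at most $\ell$ parts, each contained in an input set. Group the parts greedily, closing a group once it has at least $s$ elements. This gives at most $\lceil u/s\rceil$ groups of size at most $2s$, and hence a solution.

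The instance has $dp=O(u)$ and is computed in $2^{O(\log^2u)}$ time. We reduce it to $o(u)$ vertices and apply the $3^n\cdot|I|^{O(1)}$-time algorithm of Grüttemeier et al. [2021]. ∎

### Set Packing

In Set Packing, we are given a family of nonempty sets and ask for $k$ pairwise disjoint ones. In Exact Cover, we ask for a subfamily that partitions the universe. Our boards use neither weights nor links, so the construction applies to these unweighted problems too.

**Theorem 6.3.** *An instance of Set Packing with sets of size at most $r$ can be transformed in deterministic polynomial time into an equivalent instance of Exact Cover with $O(rk)$ elements. If $r$ is constant, it can also be transformed in polynomial time into an equivalent instance of Set Packing with $O(r^2k)$ elements and sets of size $O(r)$.*

*Proof.* We may assume that $r$ and $k$ are at most the input size and that $rk\ge2$. If the universe has more than $2^{(rk)^2}$ elements, then deterministic color-coding [Alon et al., 1995], which takes $2^{O(rk)}\cdot|I|^{O(1)}$ time, solves the instance in polynomial time. Otherwise, we use the construction of Theorem 5.1 a) with $rk$ in place of $k$ and with the input sets in place of the member lists. We make two changes.

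- There are only $k$ arc tokens, and they have no singleton options. Each job has an index $a\in[k]$, and its starting options contain only the arc token $a$.
- There are no links, weights, or head tokens. Instead, each slot is a token with a singleton option, and a job option contains all slots that it assigns.

A cover contains exactly $k$ starting options. As before, each of them begins a sequence of options that processes one input set, and all slots are assigned by a common map $\sigma$. No slot is used twice, so the $k$ sets are disjoint. Conversely, given $k$ disjoint sets, Lemma 4.1 provides a map that is injective on their union. We obtain a cover as before, using only near lookups. The token sets of the options therefore form the desired instance of Exact Cover.

For constant $r$, we make the same changes to the construction of Theorem 5.1 b). This gives $u=O(rk)$ tokens and options of size at most $r'=O(r)$. Add $(r'-1)u$ dummy elements. Replace each option by all its extensions to size $r'$ with dummies, and add all sets of $r'$ dummies. The new instance has $r'u$ elements and polynomial size, and we ask for $u$ disjoint sets.

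Any $u$ disjoint sets cover all elements and hence induce a cover of the tokens. Conversely, a cover by $c\le u$ options can be extended disjointly using $cr'-u$ dummies. The remaining $(u-c)r'$ dummies form $u-c$ further sets. ∎

## 7 Conclusion

Up to a constant factor, polynomial-time preprocessing can reduce the number of variables of Polytree Learning to the number of arcs that a solution needs. Our constants are large and the new variables are artificial, so the result is a complexity bound and not yet a practical reduction rule.

Two questions remain. First, our reduction enlarges parent sets of constant size by a constant factor. Is a linear number of vertices possible with the same $p$, or a linear number of elements for Set Packing with the same $r$? Second, Grüttemeier et al. [2021] suggested the vertex cover number of the superstructure as a smaller substitute for $d$. Does Corollary 6.1 hold for this parameter?
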